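# Hardest Simple Subproblems for Minimax Selection Among Symmetric Convex Hypotheses in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal observed in Gaussian noise with known covariance lies in one of $M$ convex sets, and we want to find out which. A simple subproblem keeps one point of each set. Suppose that the sets have the form $\lambda f_\theta+S_\theta$, where the nuisance sets $S_\theta$ are symmetric, convex and may differ from one hypothesis to another. Suppose also that the sets are weakly compact or lie in the Cameron–Martin space of the noise. We prove that, under logarithmic loss, the full problem at amplitude $\lambda$ is no harder than the hardest simple subproblem at amplitude $3\lambda/8$. Similar results hold for the size of confidence sets and for error probabilities up to $1/4$. The constants do not depend on $M$, the dimension or the covariance, whereas pairwise distances between the hypotheses can misjudge the required amplitude by a factor of order $\sqrt{\log M}$. For convex sets without symmetry, the upper bound is proved with an enlargement of the sets. As an application, we replace the number of sets by a local count in the Cai–Low bound for estimating a linear functional over a union of pairwise intersecting convex sets.

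## 1 Introduction

Consider the observations

$$y_i=x_i+\sigma z_i,\qquad i=1,2,\ldots, \tag{1}$$

where the $z_i$ are independent standard normal variables and $\sigma>0$ is known. The signal $x$ belongs to one member of a family $\mathbf F=(F_1,\ldots,F_M)$ of nonempty convex subsets of $\mathbb R^{\mathbb N}$. The index $\theta$ of this member is the parameter of interest, and the position of $x$ in $F_\theta$ is a nuisance parameter. We write $|\cdot|$ for the $\ell_2$ norm, which may be infinite, and $d(v,F)$ for the corresponding distance from a point to a set. The following condition is in force throughout.

**Assumption 1.** Either (a) all the $F_\theta$ are contained in $\ell_2$, or (b) all the $F_\theta$ are compact in the product topology.

Finite dimensional problems fall under (a). Model (1) also contains the Gaussian case of the operator model $\mathbf y=\mathbf{Kx}+\mathbf Z$ of Zhao and Kulasekera (2005), in which the covariance need not have a bounded inverse; see Section 3.1.

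A *rule* $q$ assigns to the data a probability vector $(q_1(y),\ldots,q_M(y))$. We study the minimax risks

$$R_s(\mathbf F,\sigma)=\inf_q\ \sup_{\theta,\ x\in F_\theta}\left(E_x\,q_\theta^{-s}\right)^{1/s}\quad(s>0),\qquad R_0(\mathbf F,\sigma)=\inf_q\ \sup_{\theta,\ x\in F_\theta}\exp\left(E_x\log\frac1{q_\theta}\right).$$

They lie between $1$ and $M$ and are nondecreasing in $s$. The number $\log R_0$ is the minimax risk under logarithmic loss. If the hypotheses are sorted by decreasing $q$, the true one has rank at most $1/q_\theta$. Thus $R_s$ measures how many hypotheses remain plausible after the data are seen.

The idea that a problem with nuisance parameters should be as hard as its hardest small subproblem goes back to Stein (1956). For a linear functional on a convex set it was made precise by Ibragimov and Khasminskii (1984), Donoho and Liu (1991) and Donoho (1994). Zhao and Kulasekera (2005) carried it over to fractional Brownian motion and other correlated noise. In the Gaussian theory, a line segment determines the minimax risk within the factor $1.25$, however large the parameter set is. The corresponding fact for testing is that two convex hypotheses are as hard to distinguish as their closest points (Burnashev, 1979).

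Less is known when there are many hypotheses. The method of Le Cam (1973) and Birgé (1983) pays for the metric entropy of the whole parameter set. This is the right price when all of $x$ is to be estimated over a convex set (Neykov, 2022), but here it would also charge for the nuisance. Goldenshluger, Juditsky and Nemirovski (2015) avoid that charge by combining the optimal affine tests for all pairs of hypotheses. Their procedure is optimal up to a factor of order $\log M$ in the sample size, or $\sqrt{\log M}$ in the noise level. The same factor occurs in the bound of Cai and Low (2004) for a linear functional over a union of $M$ convex sets.

In this article we remove the dependence on $M$ for symmetric hypotheses. The role of the modulus of continuity is played by the *counting modulus*

$$N(\mathbf F,\sigma)=\sup_{v\in\mathbb R^{\mathbb N}}\ \sum_{\theta=1}^M\exp\left(-\frac{d(v,F_\theta)^2}{2\sigma^2}\right), \tag{2}$$

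which counts the hypotheses that come close to a single point. Let

$$F_\theta(\lambda)=\lambda f_\theta+S_\theta,\qquad S_\theta=-S_\theta\ \text{ convex}, \tag{3}$$

and regard all quantities as functions of the amplitude $\lambda$. A star denotes the supremum over simple subproblems. We prove that

$$N(\lambda)\le R_0^*(\lambda)\le R_0(\lambda)\le N(3\lambda/8)\le R_0^*(3\lambda/8). \tag{4}$$

The sets $S_\theta$ can be subspaces, boxes, ellipsoids or Sobolev classes, and no relation between them is required. When the hypotheses are points, bounds of this kind are classical (Gallager, 1965). We know of no earlier result with absolute constants for nuisance sets that vary arbitrarily with the hypothesis.

The result has two limits. For general convex sets, our upper bound involves the enlarged sets $F_\theta+\delta(F_\theta-F_\theta)$, with a constant that grows as $\delta\to0$. We can dispense with the enlargement for polyhedra with a bounded number of inequality constraints, but we have not settled whether this is possible in general. Also, the comparison with simple subproblems concerns the criteria studied below, and not arbitrary loss functions.

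The proof has three steps. First, we fit a Gaussian mixture with inflated variance to the marginal law of the data. The optimality conditions of this fit (Csiszár, 1974; Lindsay, 1983) show that the data are sub-Gaussian given the mixture center $V$. Rose (1994) used the related covariance condition in rate-distortion theory. Decompositions obtained from a Gaussian channel (Eldan, 2020; El Alaoui and Montanari, 2022) control the pieces on average, while here almost every piece is controlled.

Second, we must deal with the fact that $V$ is chosen from the data, so that conditioning on it biases the noise. The bias can grow with the dimension. We express it exactly through a reversible Markov operator, and inverting the resulting identity places $V$ near the enlarged true hypothesis. This is the main new step. Third, we show that the remaining distance is paid for by the information about $\theta$ that is lost in passing from the data to $V$.

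Section 2 contains the general results. Section 3 treats models with correlated noise and linear functionals over unions of convex sets. The proofs are collected in Section 4.

## 2 Minimax Risk for the Hardest Simple Subproblem and the Full Problem

We use two further criteria, both allowing randomization. Let $e(\mathbf F,\sigma)$ be the minimax probability of selecting a wrong index. For $0<\alpha<1$, let $k_\alpha(\mathbf F,\sigma)$ be the least $k$ for which some confidence set with at most $k$ elements covers $\theta$ with probability at least $1-\alpha$, for all $\theta$ and all $x\in F_\theta$. Arguments are dropped when they are clear.

### 2.1 The hardest simple subproblem

A simple subproblem is a family $(\{x_1\},\ldots,\{x_M\})$ with $x_\theta\in F_\theta$. The suprema of our criteria over these families are $R_s^*$, $e^*$ and $k_\alpha^*$. Each is a lower bound for the corresponding criterion in the full problem. Standard arguments of Fano type relate them to (2).

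**Lemma 1.** *With $N'=N(\mathbf F,\sigma/\sqrt2)$,*

$$R_0^*\ge N(\mathbf F,\sigma),\qquad k_\alpha^*\ge(1-\alpha)^2N',\qquad e^*\ge1-(N')^{-1/2}.$$

In the other direction, it is enough to bound $R_s$.

**Lemma 2.** *We have $e\le1-1/R_0$ and $k_\alpha\le R_1/\alpha$.*

### 2.2 The Full Problem

For a convex set $F$ and $\delta>0$, put

$$F^\delta=(1+\delta)F-\delta F=F+\delta(F-F),$$

and let $\mathbf F^\delta=(F_1^\delta,\ldots,F_M^\delta)$. Each hypothesis is enlarged only by its own differences. An affine subspace is unchanged, and a centrally symmetric set is dilated about its center by the factor $1+2\delta$. Our main result is the following.

**Theorem 1.** *Let $\mathbf F$ satisfy Assumption 1. For $\delta>0$ and $s\ge0$, set*

$$\epsilon=\frac{\delta}{1+2\delta},\qquad c=\frac{\epsilon^{-1/2}+s^{1/2}}{1-\epsilon}.$$

*Then*

$$N(\mathbf F,\sigma)\le R_s(\mathbf F,\sigma)\le N(\mathbf F^\delta,c\sigma). \tag{5}$$

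*If Assumption 1(a) holds and $s>0$, some rule satisfies the upper bound.*

For symmetric hypotheses, both the enlargement and the increase in noise can be absorbed into the amplitude.

**Theorem 2.** *Let the families (3) satisfy Assumption 1 for all $\lambda>0$, and fix $\sigma$. Then for $s\ge0$,*

$$N(\lambda)\le R_s^*(\lambda)\le R_s(\lambda)\le N(\lambda/c_s),\qquad c_s=\frac{8+4\sqrt s}{3}.$$

*If $S_\theta=-S_\theta$ is weakened to $-S_\theta\subset\beta S_\theta$ for some $\beta\ge1$, the same holds with $c_s=(\sqrt{3+\beta}+\sqrt s)(3+\beta)/(2+\beta)$.*

The case $s=0$ is (4). The case $s=1$, where $c_1=4$, gives confidence sets.

**Corollary 3.** *For the symmetric families of Theorem 2,*

$$(1-\alpha)^2N(\sqrt2\lambda)\le k_\alpha^*(\lambda)\le k_\alpha(\lambda)\le\alpha^{-1}N(\lambda/4).$$

*Moreover, if $e^*(\lambda)\le1/4$, then*

$$e(17\lambda)\le e^*(\lambda).$$

Thus, if every simple subproblem can be solved with error at most $\alpha\le1/4$, the full problem has minimax error at most $\alpha$ at $17$ times the amplitude.

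A one-sided constraint, such as a lower bound on an otherwise unknown coefficient, destroys symmetry. A bounded number of such constraints can be handled without enlarging the sets.

**Theorem 4.** *Suppose that each $F_\theta\subset\mathbb R^d$ is defined by any number of linear equations and at most $\ell$ linear inequalities. Then for every $c\ge10$,*

$$N(\mathbf F,\sigma)\le R_1(\mathbf F,\sigma)\le\exp\left(\frac{3\ell}{2c^2}\right)N(\mathbf F,c\sigma).$$

## 3 Applications

### 3.1 Fractional Brownian Motion and Regression Models

In the model of Zhao and Kulasekera (2005), one observes $\langle\mathbf w,\mathbf{Kx}\rangle+\mathbf{Zw}$ for $\mathbf w$ in a separable Hilbert space, where $\mathbf Z$ is bounded and injective. Assume that $\mathbf Z$ is Gaussian. By the Gram–Schmidt procedure, choose $\mathbf w_i$ with dense span so that the $\mathbf{Zw}_i$ are orthonormal. This gives (1) with $\sigma=1$, $x_i=\langle\mathbf w_i,\mathbf{Kx}\rangle$ and

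$$|x|=\sup_{\mathbf w\ne0}\frac{|\langle\mathbf w,\mathbf{Kx}\rangle|}{\|\mathbf{Zw}\|}. \tag{6}$$

The right side is $2G_0(\mathbf x)$ in their notation. Assumption 1(b) holds when $\mathbf K$ is bounded and the parameter sets are closed, bounded and convex.

Assumption 1(a) holds whenever (6) is finite on the parameter sets. This is automatic in regression with a nonsingular Gaussian error covariance. In the model

$$y(t)=\int_0^tf(u)\,du+\sigma Z_t,\qquad 0\le t\le T,$$

with fractional Brownian motion of index $H\in(1/2,1)$, it holds for every $f$ of bounded variation. This follows from their Lemma 17 and integration by parts.

For example, let hypothesis $\theta$ state that $f=\lambda\mathbf 1_{(t_\theta,T]}+g$. Here $g$ is continuous and belongs to a Sobolev class on each side of $t_\theta$, so that its derivatives may jump there. The nuisance class is symmetric and depends on $\theta$. Theorem 2 and Corollary 3 apply, with constants that do not involve the smoothness, the memory parameter or the number of sites.

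The next example shows that the counting modulus cannot be replaced by pairwise distances, even with one linear nuisance parameter. Take $\sigma=1$ and work in $\mathbb R^2\times\mathbb R^M$. With $u_1,\ldots,u_M$ the standard basis of $\mathbb R^M$, let

$$F_j(\lambda)=\lambda(0,-Dj^2,u_j)+\mathbb R\,(1,j,0),\qquad j=1,\ldots,M. \tag{7}$$

**Lemma 3.** *For every $D$, any two of the sets (7) are at distance $\sqrt2\lambda$. If $D=0$, then $e(\lambda)\le1/4$ requires $\lambda^2\ge\log(9M/16)$. If $D=4M^2$, then $e(8)<1/9$ for every $M$.*

An affine test between $F_i$ and $F_j$ whose two maximal error probabilities are less than one must be constant along both lines. It therefore ignores the first two coordinates. A procedure that uses only such tests needs $\lambda^2\ge\log(9M/16)$ to reach error $1/4$, whatever the value of $D$.

### 3.2 Linear Functionals over Unions of Convex Sets

Let $L$ be a real function on $G=\bigcup_\theta F_\theta$ that is affine on each $F_\theta$. Its modulus of continuity is

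$$\omega(r)=\sup\{|L(x)-L(x')|:\ x,x'\in G,\ |x-x'|\le r\}.$$

We assume that $\omega$ is finite and that $\omega(r)/r$ is nonincreasing. The second property holds if every two of the sets meet, as one sees by contracting $x$ and $x'$ toward a common point.

For such unions, Cai and Low (2004) bounded the minimax mean squared error of a linear functional by a multiple of $\omega^2(\sigma\sqrt{\log M})$. We replace $M$ by a counting modulus.

**Theorem 5.** *Suppose that Assumption 1(a) and these conditions on $\omega$ hold. Put $\bar N=N(\mathbf F^{1/2},4\sigma)$. Then*

$$\frac16\,\omega^2(\sigma)\le\inf_{\hat L}\sup_{x\in G}E_x\big(\hat L-L(x)\big)^2\le\frac94\,\omega^2\left(\sigma\Big(\sqrt2+2\sqrt{\log\bar N}\Big)\right).$$

Since $\bar N\le M$, this contains the earlier order of magnitude. If $\bar N$ stays bounded, the modulus of continuity determines the minimax risk up to a constant, however many sets are in the union. No symmetry is assumed here.

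## 4 Proofs

By rescaling, we take $\sigma=1$ except in the proof of Theorem 5. From now on $H$ denotes Shannon entropy, $KL$ denotes relative entropy, and $\|W\|=(E|W|^2)^{1/2}$ for a random vector $W$. We use the Gibbs inequality

$$H(\pi)-\sum_\theta\pi_\theta t_\theta\le\log\sum_\theta e^{-t_\theta}, \tag{8}$$

in which equality holds for $\pi_\theta\propto e^{-t_\theta}$.

We also use the following consequence of the variational formula for relative entropy. If a law $P$ on $\mathbb R^d$ satisfies $\int e^{\langle h,y-v\rangle}dP\le e^{\kappa|h|^2/2}$ for all $h$, then every law $Q$ with a finite mean satisfies

$$\Big|\int y\,dQ-v\Big|^2\le2\kappa\,KL(Q\|P). \tag{9}$$

Indeed, $KL(Q\|P)\ge\langle h,\int y\,dQ-v\rangle-\kappa|h|^2/2$, and one maximizes over $h$.

### 4.1 Proofs for Results in Section 2.1

**Proof of Lemma 1**

Fix $v$ and points $x_\theta\in F_\theta$, and put $r_\theta=|x_\theta-v|$. We may assume that some $r_\theta$ is finite. Indices with $r_\theta=\infty$ receive prior weight zero and are omitted from the sums.

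Take $\pi_\theta\propto e^{-r_\theta^2/2}$. The mutual information between $\theta$ and $y$ is at most $\sum\pi_\theta KL(P_{x_\theta}\|P_v)=\sum\pi_\theta r_\theta^2/2$. Hence every rule satisfies

$$\sum_\theta\pi_\theta E_{x_\theta}\log\frac1{q_\theta}\ge H(\theta\mid y)\ge H(\pi)-\frac12\sum_\theta\pi_\theta r_\theta^2=\log\sum_\theta e^{-r_\theta^2/2}.$$

Taking suprema over $v$ and the $x_\theta$ gives the first inequality.

Next put $A=\sum e^{-r_\theta^2}$ and $\pi_\theta=e^{-r_\theta^2}/A$. Let $\psi_\theta(y)$ be the probability that a confidence set with at most $k$ elements includes $\theta$, so that $\sum\psi_\theta^2\le k$. The likelihood ratio $\Lambda_\theta=dP_{x_\theta}/dP_v$ has $E_v\Lambda_\theta^2=e^{r_\theta^2}$. By the Cauchy–Schwarz inequality, the average coverage is

$$E_v\sum_\theta\pi_\theta\psi_\theta\Lambda_\theta\le k^{1/2}\Big(\sum_\theta\pi_\theta^2e^{r_\theta^2}\Big)^{1/2}=(k/A)^{1/2}.$$

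This gives the second inequality, and $k=1$ gives the third. ∎

**Proof of Lemma 2**

If an index is drawn from $q(y)$, it is correct with probability $E_xq_\theta\ge\exp(E_x\log q_\theta)$. This proves the first assertion.

For the second, let $r>R_1$ and choose a rule with $E_xq_\theta^{-1}\le r$ throughout. The set $\{j:q_j\ge\alpha/r\}$ has at most $r/\alpha$ elements. By Markov's inequality it misses $\theta$ with probability at most $\alpha$. Let $r\downarrow R_1$. ∎

### 4.2 Proofs for Results in Section 2.2

Theorem 1 rests on Lemmas 4–7. For $\epsilon>0$ and a finite measure $\nu$ on $\mathbb R^d$, write

$$\phi_v(y)=e^{-\epsilon|y-v|^2/2},\qquad\phi_\nu(y)=\int\phi_v(y)\,\nu(dv).$$

The first lemma is a reformulation of the optimality condition of Csiszár (1974) and Lindsay (1983).

**Lemma 4.** *Let $Y$ be a random vector in $\mathbb R^d$ with $\|Y\|<\infty$. There is a probability measure $\nu$ with the following property. If*

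$$P(V\in dv\mid Y)=\frac{\phi_v(Y)}{\phi_\nu(Y)}\,\nu(dv), \tag{10}$$

*then for almost every value $v$ of $V$ and all $h\in\mathbb R^d$,*

$$E\big[e^{\langle h,Y-v\rangle}\mid V=v\big]\le e^{|h|^2/(2\epsilon)}. \tag{11}$$

*In particular, $\|V\|<\infty$.*

**Proof of Lemma 4**

Maximize $E\log\phi_\nu(Y)$ over measures of mass at most one. This set is compact and metrizable in the vague topology. For each $y$, the value $\phi_\nu(y)\le1$ is continuous in $\nu$, so the objective is upper semicontinuous by Fatou's lemma. It is finite at a unit point mass. A maximizer $\nu$ therefore exists, and it has mass one.

Let $D(v)=E[\phi_v(Y)/\phi_\nu(Y)]$. Moving a fraction $t$ of the mass to $v$ cannot increase the objective, so

$$t^{-1}E\log\left(1+t\Big(\frac{\phi_v(Y)}{\phi_\nu(Y)}-1\Big)\right)\le0.$$

Monotone convergence as $t\downarrow0$ gives $D(v)\le1$ for every $v$. Since $\int D\,d\nu=1$, we have $D=1$ almost everywhere with respect to $\nu$.

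It follows that $V$ has law $\nu$, and that the law of $Y$ given $V=v$ has density $\phi_v/\phi_\nu$ with respect to the law of $Y$. The left side of (11) thus equals $e^{|h|^2/(2\epsilon)}D(v+h/\epsilon)$. This proves (11), which implies $\|Y-V\|^2\le d/\epsilon$. ∎

The next lemma is the central step.

**Lemma 5.** *Let $(\theta,X)$ take finitely many values, with $X\in\mathbb R^d$, and let $C_\theta$ be the convex hull of the possible values of $X$ given $\theta$. Suppose that $Y$ has a positive, continuously differentiable conditional density $p_{\theta,X}$, and put*

$$\rho=\nabla\log p_{\theta,X}(Y)+Y-X.$$

*Assume that $\|Y\|$ and $\|\rho\|$ are finite. Let $0<\epsilon<1/2$ and $\delta=\epsilon/(1-2\epsilon)$. Generate $V$ as in Lemma 4, independently of $(\theta,X)$ given $Y$, and set $a=E[Y-V\mid\theta,V]$. Then*

$$H(\theta\mid Y)\le H(\theta\mid V)-\frac\epsilon2\|a\|^2. \tag{12}$$

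*Moreover, there is a function $\xi=\xi(\theta,V)$ with values in $C_\theta^\delta$ such that*

$$\|V-\xi\|\le\frac{\|a\|+\|\rho\|}{1-\epsilon}. \tag{13}$$

**Proof of Lemma 5**

By (11), we can apply (9) with $\kappa=1/\epsilon$ to the laws of $Y$ given $(\theta,V)$ and given $V$. Averaging shows that $\epsilon\|a\|^2/2$ is at most the conditional mutual information

$$I(\theta;Y\mid V)=H(\theta\mid V)-H(\theta\mid Y,V)=H(\theta\mid V)-H(\theta\mid Y).$$

This is (12).

We next compute the bias of the noise given $(\theta,V)$. Let $\bar v(y)=E[V\mid Y=y]$. For a bounded measurable function $g$, let $\bar g(y)=E[g(V)\mid Y=y]$. By (10), $\bar g$ is smooth and bounded, and

$$\nabla\bar g(y)=\epsilon\,E\big[g(V)(V-\bar v(y))\mid Y=y\big].$$

The moment assumptions make $p_{\theta,X}\bar g$ and its gradient integrable. The integral of that gradient is therefore zero, which gives

$$E\big[(Y-X)g(V)\mid\theta,X\big]=E\big[\big(\rho+\epsilon(V-\bar v(Y))\big)g(V)\mid\theta,X\big].$$

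Put $\mu=E[X\mid\theta,V]$ and $r=E[\rho\mid\theta,V]$. Since $g$ is arbitrary and $E[Y\mid\theta,V]=V+a$, we obtain

$$\mu=(1-\epsilon)V+\epsilon\,E[\bar v(Y)\mid\theta,V]+a-r. \tag{14}$$

Now fix a value of $\theta$, and let $\nu_\theta$ be the conditional law of $V$. Let $V'$ be a second, conditionally independent draw from (10). On $L_2(\nu_\theta)$ define the Markov operator

$$(Tg)(v)=E[g(V')\mid\theta,V=v].$$

For $g_1,g_2\in L_2(\nu_\theta)$ we have

$$\int g_1\,Tg_2\,d\nu_\theta=E[\bar g_1(Y)\bar g_2(Y)\mid\theta].$$

Hence $T$ is self-adjoint and $0\le T\le I$. Let it act coordinatewise on vector functions, and write $\iota(v)=v$. Then (14) reads

$$\big((1-\epsilon)I+\epsilon T\big)\iota=\mu-(a-r).$$

The operator on the left has an inverse $U$ of norm at most $1/(1-\epsilon)$. Set $\xi=U\mu$, so that $\iota-\xi=-U(a-r)$. Taking squared norms, averaging over $\theta$ and using $\|r\|\le\|\rho\|$ proves (13).

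It remains to locate $\xi$. Since $\epsilon<1/2$,

$$U=\frac1{1-\epsilon}\sum_{n=0}^\infty\left(-\frac{\epsilon}{1-\epsilon}\right)^nT^n.$$

The coefficients with even $n$ sum to $(1-\epsilon)/(1-2\epsilon)=1+\delta$, and those with odd $n$ sum to $-\delta$. The function $\mu$ takes its values in the compact convex set $C_\theta$. So does every $T^n\mu$, because $T$ is Markov. Therefore $\xi\in(1+\delta)C_\theta-\delta C_\theta$ almost surely. ∎

If $Y-X$ is standard normal given $(\theta,X)$, then $\rho=0$. For $s>0$ we shall need a tilted noise law. We control its score by the familiar fact that Gaussian smoothing turns a bound on relative entropy into a bound on relative Fisher information.

**Lemma 6.** *Let $(\theta,x)$ take finitely many values, and let $y\in\mathbb R^d$ have conditional law $Q_{\theta,x}$, with $\|y\|<\infty$. Put $\Delta=E\,KL(Q_{\theta,x}\|\mathcal N(x,I))$. For $\tau>0$ and an independent standard normal vector $z'$, set*

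$$b=\sqrt{1+\tau},\qquad X=x/b,\qquad Y=(y+\sqrt\tau z')/b.$$

*Then $Y$ has positive smooth conditional densities, and $\|\rho\|^2\le2\Delta/\tau$.*

**Proof of Lemma 6**

Condition on $(\theta,x)$, and put $y'=bY$. The density of $y'$ is a Gaussian convolution, and its logarithmic gradient is $(E[y\mid y']-y')/\tau$.

If $y$ had law $\mathcal N(x,I)$, its conditional law given $y'$ would be normal with mean $m_0=x+(y'-x)/b^2$ and covariance $(\tau/b^2)I$. Comparing the two logarithmic gradients gives

$$\rho=\frac b\tau\big(E[y\mid y']-m_0\big).$$

By (9), $|\rho|^2$ is at most $2/\tau$ times the relative entropy between the two conditional laws of $y$ given $y'$. By the chain rule, the mean of this relative entropy is at most $KL(Q_{\theta,x}\|\mathcal N(x,I))$. ∎

The last lemma is a version of the minimax theorem.

**Lemma 7.** *Let Assumption 1(a) hold, and let $s>0$ and $B_0<\infty$. Suppose that for each finitely supported prior on $\{(\theta,x):x\in F_\theta\}$ there is a rule with $Eq_\theta^{-s}\le B_0$. Then one rule satisfies $E_xq_\theta^{-s}\le B_0$ for all $\theta$ and all $x\in F_\theta$.*

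**Proof of Lemma 7**

Fix finitely many pairs $(\theta,x)$ and a number $B'>B_0$. The real vectors that dominate the risk vector of some rule form a nonempty convex set. Suppose that none has all its coordinates below $B'$. Separation then gives a prior under which every rule with finite risks has average risk at least $B'$.

Take the rule $q$ supplied for this prior, and replace $q_\theta$ by $(1-\eta)q_\theta+\eta/M$. The new rule has finite risks, and its average risk is at most $(1-\eta)^{-s}B_0$. For small $\eta$ this is a contradiction.

All the laws $P_x$ are equivalent to $P_0$, and the rules form a weakly compact convex subset of $L_2(P_0;\mathbb R^M)$. Each set $\{q:E_xq_\theta^{-s}\le B'\}$ is convex. It is closed in norm by Fatou's lemma, and hence weakly closed. These sets, indexed by $(\theta,x)$ and $B'>B_0$, have the finite intersection property by the preceding argument. Any point of their intersection is the required rule. ∎

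**Proof of Theorem 1**

The lower bound follows from Lemma 1. For the upper bound, assume first that $s>0$ and that Assumption 1(a) holds.

Fix a finitely supported prior $\pi$ on pairs $(\theta,x)$. Project the data onto a finite dimensional subspace containing its signals, and identify this subspace with $\mathbb R^d$. With $\gamma$ the standard normal density, put

$$p_\theta(y)=\sum_x\pi(\theta,x)\gamma(y-x),\qquad q_\theta=\frac{p_\theta^{1/(1+s)}}{\sum_jp_j^{1/(1+s)}},\qquad B=\sum_\theta\int p_\theta\,q_\theta^{-s}.$$

Indices of prior probability zero are omitted from the last sum. For the other indices, $q_\theta^{-s}(y)\le Ce^{C|y|}$ for some constant $C$. Thus $B$ is finite, and the probability law

$$Q(\theta,x,dy)=B^{-1}\pi(\theta,x)\gamma(y-x)\,q_\theta(y)^{-s}\,dy$$

has finite moments.

Under $Q$, the conditional law of $\theta$ given $y$ is $q(y)$. The relative entropy of $Q$ with respect to the original joint law is therefore $sH_Q(\theta\mid y)-\log B$. By the chain rule, it is at least the quantity $\Delta$ of Lemma 6 computed under $Q$. Hence

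$$s^{-1}\log B\le H_Q(\theta\mid y)-\Delta/s. \tag{15}$$

This change of measure is standard in the theory of guessing; see Arikan and Merhav (1998).

All expectations are now taken under $Q$. Apply Lemma 6 with $\tau=\sqrt{s\epsilon}$, and then apply Lemma 5 to $(\theta,X,Y)$. Adding noise cannot decrease the conditional entropy, so $H(\theta\mid y)\le H(\theta\mid Y)$. Combining this with (12), (15) and Lemma 6 gives

$$s^{-1}\log B\le H(\theta\mid V)-\frac J2,\qquad J=\epsilon\|a\|^2+\frac\tau s\|\rho\|^2. \tag{16}$$

Given $V$, use (8) with $t_j=d(bV,F_j^\delta)^2/(2c^2)$. Since $b\xi\in F_\theta^\delta$, this yields

$$H(\theta\mid V)\le\log N(\mathbf F^\delta,c)+\frac{b^2}{2c^2}\|V-\xi\|^2. \tag{17}$$

By the Cauchy–Schwarz inequality,

$$(\|a\|+\|\rho\|)^2\le\left(\frac1\epsilon+\frac s\tau\right)J. \tag{18}$$

Our choice of $\tau$ gives

$$b^2\left(\frac1\epsilon+\frac s\tau\right)=\big(\epsilon^{-1/2}+s^{1/2}\big)^2=c^2(1-\epsilon)^2.$$

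By (13), the last term in (17) is thus at most $J/2$. Now (16) gives $B\le N(\mathbf F^\delta,c)^s$, and Lemma 7 completes this case.

Suppose next that $s>0$ and that Assumption 1(b) holds. Let $\Pi_d$ be the projection onto the first $d$ coordinates. The case just proved gives $R_s(\mathbf F,1)\le N(\Pi_d\mathbf F^\delta,c)$ for every $d$. For a probability vector $\pi$ and points $x_j\in F_j^\delta$, define

$$\Psi_d(\pi,x_1,\ldots,x_M)=H(\pi)-\frac1{4c^2}\sum_{i,j}\pi_i\pi_j|\Pi_d(x_i-x_j)|^2.$$

The double sum equals twice the minimum over $v$ of $\sum_j\pi_j|\Pi_dx_j-v|^2$. By (8), the maximum of $\Psi_d$ is therefore $\log N(\Pi_d\mathbf F^\delta,c)$.

The functions $\Psi_d$ are continuous on a common compact set and decrease with $d$. Hence the nonempty compact sets $\{\Psi_d\ge\log R_s(\mathbf F,1)\}$ have a common point. At this point put $v=\sum_j\pi_jx_j$. Letting $d\to\infty$ and using (8) once more, we find

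$$\log R_s(\mathbf F,1)\le H(\pi)-\frac1{2c^2}\sum_{j:\pi_j>0}\pi_j|x_j-v|^2\le\log N(\mathbf F^\delta,c).$$

Finally, $e^{-r^2/(2c^2)}$ is continuous in $c>0$, uniformly in $r\in[0,\infty]$. So $N(\mathbf F^\delta,c)$ is continuous in $c$. Since $R_0\le R_s$, the case $s=0$ follows by letting $s\downarrow0$. ∎

**Proof of Theorem 2**

The symmetric case is $\beta=1$. The condition $-S_\theta\subset\beta S_\theta$ and convexity imply $0\in S_\theta$. Take $\delta=1/(1+\beta)$ in Theorem 1. Then $\epsilon=1/(3+\beta)$, $c=c_s\ge2$, and

$$F_\theta(\lambda)^\delta\subset\lambda f_\theta+(1+\delta+\beta\delta)S_\theta=\lambda f_\theta+2S_\theta\subset c_sF_\theta(\lambda/c_s).$$

The counting modulus increases with the sets, and $N(c\mathbf F,c)=N(\mathbf F,1)$. This proves the upper bound. The lower bounds follow from Lemma 1. ∎

**Proof of Corollary 3**

For $t\ge1$ we have $F_\theta(t\lambda)\subset tF_\theta(\lambda)$, and so

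$$N(t\lambda)\le N(\mathbf F(\lambda),1/t). \tag{19}$$

The assertion about $k_\alpha$ follows from (19), Lemmas 1 and 2, and Theorem 2 with $s=1$.

Now put $\alpha=e^*(\lambda)\le1/4$ and $w=(1-\alpha)^{-2}-1\le7/9$. Lemma 1 gives $N(\mathbf F(\lambda),1/\sqrt2)\le1+w$. Consequently, for every $i$ and every $x\in F_i(\lambda)$,

$$\sum_{j\ne i}e^{-d(x,F_j(\lambda))^2}\le w.$$

Fix $v$, write $r_j=d(v,F_j(\lambda))$, and let $i$ minimize $r_j$. We may assume that $r_i<\infty$. For $\eta>0$, choose $x\in F_i(\lambda)$ with $|x-v|\le r_i+\eta$. Then $d(x,F_j(\lambda))\le2r_j+\eta$. Letting $\eta\downarrow0$ gives $\sum_{j\ne i}e^{-4r_j^2}\le w$, and hence $\sum_{j\ne i}e^{-20r_j^2}\le w^5$. Thus

$$N(\mathbf F(\lambda),1/\sqrt{40})\le1+w^5.$$

Since $17\cdot3/8>\sqrt{40}$, Theorem 2 and (19) give $R_0(17\lambda)\le1+w^5$. Also,

$$w^5=w^4\,\frac{2-\alpha}{1-\alpha}\cdot\frac{\alpha}{1-\alpha}\le\Big(\frac79\Big)^4\frac73\cdot\frac\alpha{1-\alpha}\le\frac\alpha{1-\alpha}.$$

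Lemma 2 now gives $e(17\lambda)\le\alpha$. ∎

**Proof of Theorem 4**

Follow the proof of Theorem 1 up to (16), working in all of $\mathbb R^d$, with $s=1$ and $\epsilon=1/4$. Then $\tau=1/2$ and $b^2=3/2$.

Write $F_\theta/b$ as the intersection of an affine subspace $A_\theta$ with at most $\ell$ half-spaces. We may take their normals parallel to $A_\theta$. Let $\Pi=\Pi_\theta$ be the orthogonal projection onto the span of these normals.

In the notation of Lemma 5 and its proof, $\mu\in F_\theta/b$ and $\xi\in A_\theta$. The point $\xi'=\xi-\Pi(\xi-\mu)$ belongs to $A_\theta$ and has $\Pi\xi'=\Pi\mu$. Therefore $\xi'\in F_\theta/b$. Moreover,

$$V-\xi'=(I-\Pi)(V-\xi)+\Pi\big(E[Y-X\mid\theta,V]-a\big).$$

Integration by parts, conditionally on $(\theta,X)$, gives

$$\|\Pi(Y-X)\|^2=E\operatorname{tr}\Pi+E\langle\Pi(Y-X),\rho\rangle.$$

Hence $\|\Pi(Y-X)\|\le\sqrt\ell+\|\rho\|$. Together with (13), this shows that

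$$\|V-\xi'\|\le\tfrac73(\|a\|+\|\rho\|)+\sqrt\ell.$$

By (18), $(\|a\|+\|\rho\|)^2\le6J$. For $c\ge10$ we obtain

$$\frac{b^2}{2c^2}\|V-\xi'\|^2\le\frac{49J}{c^2}+\frac{3\ell}{2c^2}\le\frac J2+\frac{3\ell}{2c^2}.$$

Inequality (17) holds with $\mathbf F$ and $\xi'$ in place of $\mathbf F^\delta$ and $\xi$. The upper bound follows from (16) and Lemma 7, and the lower bound from Lemma 1. ∎

### 4.3 Proofs for Section 3

**Proof of Lemma 3**

The projections of any two of the sets onto the first two coordinates are nonparallel lines. They meet, so the distance between the sets is $|\lambda u_i-\lambda u_j|=\sqrt2\lambda$.

If $D=0$, the choice $v=0$ gives $N(\mathbf F,1/\sqrt2)\ge Me^{-\lambda^2}$. By Lemma 1, $e\le1/4$ forces this number to be at most $16/9$.

Let $D=4M^2$, fix $v$, and put $r_j=v_2-jv_1+\lambda Dj^2$. Then $d(v,F_j)\ge|r_j|/(2M)$. The second divided difference of $r_j$ at any three distinct integers equals $\lambda D$, and the absolute values of its coefficients sum to at most $2$. Hence $|r_j|\ge\lambda D/2$, and so $d(v,F_j)\ge\lambda M$, for all but at most two indices. If there are two exceptions, one of them has $d(v,F_j)\ge\lambda/\sqrt2$. Therefore

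$$N(3)\le1+e^{-9/4}+Me^{-9M^2/2}<9/8.$$

Theorem 2 and Lemma 2 give $e(8)\le1-1/N(3)<1/9$. ∎

**Proof of Theorem 5**

For the lower bound, put equal prior weights on $x,x'\in G$ with $|x-x'|\le\sigma$. If $p$ and $p'$ are the two densities, the Bayes risk is

$$\frac{(L(x)-L(x'))^2}{4}\int\frac{2pp'}{p+p'}.$$

By the Cauchy–Schwarz inequality, the integral is at least $(\int\sqrt{pp'})^2\ge e^{-1/4}$. Since $e^{-1/4}/4>1/6$, the lower bound follows.

For the upper bound we use a weighted form of the aggregation of pairwise affine estimators in Juditsky and Nemirovski (2020). Put

$$\sigma_1=\sqrt2\sigma,\qquad r=\sigma_1\Big(1+\sqrt{2\log\bar N}\Big),\qquad A=\omega(r),\qquad B=A/r.$$

The conditions on $\omega$ give $\omega(t)\le A+Bt$ for all $t\ge0$. If $A=0$, then $L$ is constant, so assume that $A>0$.

For each $i,j$, the convex set

$$\{(x'-x,\ L(x')-L(x)):\ x\in F_i,\ x'\in F_j\}$$

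is disjoint from the open convex set $\{(h,t):t>A+B|h|\}$ in $\ell_2\times\mathbb R$. Separation yields a vector $w_{ij}$ with $|w_{ij}|\le B$ and

$$L(x')-L(x)-\langle w_{ij},x'-x\rangle\le A\qquad(x\in F_i,\ x'\in F_j).$$

We can therefore choose a constant $d_{ij}$ so that $\hat L_{ij}(y)=\langle w_{ij},y\rangle+d_{ij}$ has bias at most $A/2$ on $F_i$ and at least $-A/2$ on $F_j$.

Let $z'$ be an independent standard normal sequence. Then $y^\pm=y\pm\sigma z'$ are independent observations with noise level $\sigma_1$. Apply Theorem 1 to $y^+$ with $\delta=1/2$ and $s=1/100$. Here $c=2.8$ and $c\sigma_1<4\sigma$. By Jensen's inequality, we obtain a rule with

$$E_x\log\frac1{q_\theta(y^+)}\le\log\bar N\qquad(x\in F_\theta).$$

All the $q_j$ are positive almost surely, since the laws $P_x$ are equivalent. Define

$$t_j=\sqrt{2\log(1/q_j(y^+))},\qquad\hat L=\min_i\max_j\left\{\hat L_{ij}(y^-)+B\sigma_1(t_i-t_j)\right\}.$$

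Let $x\in F_\theta$, and write the centered part of $\hat L_{ij}(y^-)$ as $B\sigma_1\zeta_{ij}$. The variables $\zeta_{ij}$ are centered normal, have variance at most one, and are independent of the $t_j$. Taking $i=\theta$ for an upper bound and $j=\theta$ for a lower bound gives

$$|\hat L-L(x)|\le\frac A2+B\sigma_1(t_\theta+W),\qquad W=\max_j\max\{\zeta_{\theta j}-t_j,\ -\zeta_{j\theta}-t_j,\ 0\}.$$

For such a normal variable and $t\ge0$, we have $E(\zeta-t)_+^2\le e^{-t^2/2}/2$. Hence $E[W^2\mid y^+]\le\sum_jq_j=1$. Also $Et_\theta^2\le2\log\bar N$. It follows that

$$\|\hat L-L(x)\|\le\frac A2+Br=\frac32\,\omega(r).$$

Averaging $\hat L$ over $z'$ removes the randomization without increasing the risk. ∎
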